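# The Price of a Self-Adaptive Stepsize in the Halpern-Subgradient Extragradient Method in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bregman subgradient extragradient method of Bokodisa, Jolaoso and Aphane may be started with any stepsize $\lambda_0$, without knowledge of the Lipschitz-type constant $c$ of the bifunction. We determine how far its iterates can move away from a solution when $\kappa=\lambda_0c>1$. Under the usual assumptions on the Bregman function, the worst-case growth factor of the Bregman distance is $\exp(\Theta(\log^2\kappa))$ if that distance is quasi-symmetric. Otherwise it is infinite for every $\kappa>1$. The lower bounds hold for every nonincreasing stepsize rule that uses only the current iteration and never cuts the stepsize below a fixed multiple of $1/c$. In Hilbert spaces we find the exact constant in the exponent. We also construct smooth convex problems in the plane on which, for Halpern weights at most $1/(n+2)$, no iterate improves on the starting point for $\exp(\Omega(\log^2\kappa))$ iterations. Discarding $O(\log\kappa)$ steps removes the growth.

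**Keywords:** equilibrium problem; self-adaptive stepsize; Bregman distance; lower bound; extragradient method

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E\ne\{0\}$, and let $g$ be a bifunction. The equilibrium problem [1] is to

$$\text{find } p\in C \text{ such that } g(p,w)\ge0\quad\forall w\in C. \tag{1}$$

Its solution set is written $EP(g)$. The choice $g(x,w)=\langle Ax,w-x\rangle$ gives the variational inequality for an operator $A$.

Korpelevich's extragradient method [2] was carried over to (1) by Quoc et al. [3]. Hieu [4] combined it with the half-space step of Censor et al. [5] and with Halpern's iteration, and Eskandani et al. [6] gave an extragradient method with Bregman distances. The convergence results in [4,6] require a stepsize that is small compared with $1/c$, where $c$ is a Lipschitz-type constant of $g$.

Since $c$ is seldom known, Yang and Liu [7,8] used rules that accept every step and correct the next stepsize from the points just computed. Bokodisa, Jolaoso and Aphane [9] brought this device to reflexive Banach spaces. Other adaptive schemes can be found in [10–12]. The analysis in [9] rests on a descent inequality that holds for all sufficiently large $n$, so it gives no information about the earlier steps. The closest result we know on such an initial phase concerns stochastic gradient descent with a prescribed, untuned schedule, whose cost is exponential in the smoothness constant [13]. In that setting adaptive stepsizes remove the exponential cost.

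We ask what the rule of [9] costs, and whether a better rule of the same kind exists. Put $\kappa=\lambda_0c$, and let $W(\kappa)$ be the worst-case factor by which the Bregman distance to a solution grows during a run. Under the assumptions of Section 2 we prove the following.

1. For every Bregman function, each nonincreasing rule that uses only the current iteration and guarantees $\lambda_{n+1}\ge\min\{\lambda_n,\theta/c\}$ has $\log W(\kappa)=\Omega(\log^2\kappa)$ (Theorem 1).

2. For the rule of [9] this order is exact if the Bregman distance is quasi-symmetric. If it is not, then $W(\kappa)=\infty$ for every $\kappa>1$, whereas $W(\kappa)=1$ for $\kappa\le1$ (Theorem 2).

3. In a Hilbert space, the rule of [9] with parameter $\sigma$ satisfies
$$\lim_{\kappa\to\infty}\frac{\log W(\kappa)}{\log^2\kappa}=\max\left\{\frac1{\log(1/\sigma)},\frac2{\log(2/\sigma)}\right\}.$$
Among the rules in item 1 with $\theta=\sigma$, this constant is optimal exactly when $\sigma\ge1/2$ (Corollary 1).

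4. For Halpern weights at most $1/(n+2)$, the growth can delay all progress for a superpolynomial number of iterations, even in smooth convex minimization in $\mathbb R^2$ (Theorem 3).

These results concern finite stretches of a run and do not contradict asymptotic convergence. Theorems 1 and 3 do not cover rules that compare different iterations, and none of the lower bounds covers methods that reject steps.

Throughout, $L=\log\kappa$ and $t^+=\max\{t,0\}$. Estimates with $O(\cdot)$ are meant for large $\kappa$, with constants depending only on the parameters $\theta,\sigma,K$ defined below.

## 2. Preliminaries

The convex function $f:E\to\mathbb R$ is assumed to be bounded, uniformly Fréchet differentiable and uniformly convex on bounded sets, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $\nabla f$ is a continuous bijection onto $E^*$ with inverse $\nabla f^*$. The Bregman distance
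$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$$
satisfies

$$D(z,x)=D(z,y)+D(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle. \tag{2}$$

The method evaluates $g$ outside $C$, so we take $g:E\times E\to\mathbb R$ and use the assumptions of [9] in the following form.

- **A1.** For $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **A2.** $g(x,z)-g(x,y)-g(y,z)\le c\,[D(y,x)+D(z,y)]$ for all $x,y,z\in E$.
- **A3.** $g(x,x)=0$ for all $x$.
- **A4.** Each $g(\cdot,y)$ is continuous.
- **A5.** Each $g(x,\cdot)$ is convex and continuous.

By (2), these hold for $g(x,w)=\langle c\nabla f(x)+\xi,w-x\rangle$ with any $\xi\in E^*$; compare [14] (Lemma 2).

Let $T_i:E\to E$ be quasi-Bregman nonexpansive, that is, $D(p,T_ix)\le D(p,x)$ whenever $T_ip=p$. Let $Sol$ be the set of common fixed points of the $T_i$ that lie in $EP(g)$. Let $\alpha_n\in[0,1]$, and let $\beta_{n,i}\ge0$ with $\sum_{i\ge0}\beta_{n,i}=1$.

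**Algorithm 1** ([9]). Choose $x_0\in C$, $u\in E$ and $\lambda_0>0$. For $n\ge0$ compute

$$\begin{aligned}
y_n&=\operatorname{argmin}_{w\in C}\{\lambda_ng(x_n,w)+D(w,x_n)\},\\
z_n&=\operatorname{argmin}_{w\in H_n}\{\lambda_ng(y_n,w)+D(w,x_n)\},\\
u_n&=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)\big),\\
x_{n+1}&=\nabla f^*\Big(\beta_{n,0}\nabla f(u_n)+\sum_{i\ge1}\beta_{n,i}\nabla f(T_iu_n)\Big),
\end{aligned}$$

and update the stepsize. Here
$$H_n=\{w:\langle\nabla f(x_n)-\lambda_n\zeta_n-\nabla f(y_n),w-y_n\rangle\le0\},$$
where $\zeta_n\in\partial g(x_n,\cdot)(y_n)$ is a subgradient realizing the optimality condition for $y_n$. Thus $C\subset H_n$.

Write
$$G_n=g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n),\qquad S_n=D(y_n,x_n)+D(z_n,y_n).$$
The update in [9], for a parameter $\sigma\in(0,1)$, is

$$\lambda_{n+1}=\min\{\lambda_n,\ \sigma S_n/G_n\}, \tag{3}$$

where a quotient with zero denominator is omitted.

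**Definition 1.** A stepsize rule is *memoryless* if $\lambda_{n+1}$ is determined by $n,\lambda_n,C,x_n,y_n,z_n$ and the two functions $g(x_n,\cdot)$ and $g(y_n,\cdot)$. For $\theta\in(0,1)$, it is *$\theta$-safe* if
$$\min\{\lambda_n,\theta/c\}\le\lambda_{n+1}\le\lambda_n$$
for every $x_n\in E$, every $\lambda_n>0$ and every bifunction satisfying A1–A5 with constant $c$.

Rule (3) is memoryless. It is $\sigma$-safe by A2 and Lemma 1(i) below.

**Definition 2.** For fixed $E$, $f$ and stepsize rule, the *overshoot* $W(\kappa)$ is the supremum of
$$\frac{D(p,x_n)}{\max\{D(p,x_0),D(p,u)\}}$$
over all runs with $\lambda_0c=\kappa$, all $n$, and all $p\in Sol$ for which the denominator is positive.

Our lower bounds use only the *basic setting*: $C=E$, all $T_i$ are the identity, $u=x_0$, and $\{\alpha_n\}$ is any prescribed sequence with $0\le\alpha_n\le1/(n+2)$. This includes the weights $1/(10(n+1))$ used in [9].

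The estimates in the next lemma are standard.

**Lemma 1.** *For $p\in Sol$:*

*(i) $\lambda_nG_n\ge D(z_n,y_n)+D(y_n,z_n)$;*

*(ii) $D(p,z_n)\le D(p,x_n)+\lambda_nG_n-S_n$;*

*(iii) $D(p,x_{n+1})\le\max\{D(p,u),D(p,z_n)\}$.*

**Proof.** Put $F_0=\lambda_ng(x_n,\cdot)+D(\cdot,x_n)$ and $F_1=\lambda_ng(y_n,\cdot)+D(\cdot,x_n)$. The definition of $H_n$, the optimality of $z_n$ and (2) give

$$F_0(w)\ge F_0(y_n)+D(w,y_n),\qquad F_1(w)\ge F_1(z_n)+D(w,z_n)\qquad(w\in H_n). \tag{4}$$

Adding the first inequality at $z_n$ to the second at $y_n$ gives (i). Adding it to the second at $p$ gives (ii), because $g(y_n,p)\le0$. Part (iii) follows from the convexity of $\xi\mapsto D(p,\nabla f^*(\xi))$ and the assumption on the $T_i$. □

Call step $n$ *bad* if $\lambda_nG_n>S_n$. At every other step, $D(p,z_n)\le D(p,x_n)$. At a bad step, A2 gives $\lambda_nc>1$ and rule (3) gives $\lambda_{n+1}<\sigma\lambda_n$. Hence, under (3),

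$$\text{there are at most }\lceil L^+/\log(1/\sigma)\rceil\text{ bad steps.} \tag{5}$$

**Definition 3.** Let $K=\sup_{x\ne y}D(x,y)/D(y,x)\in[1,\infty]$. We call $D$ *quasi-symmetric* if $K<\infty$.

The number $1/K$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [15]. The links between quasi-symmetry, doubling and the quasi-triangle inequality are known from the theory of the Monge–Ampère equation; see [16]. We prove the forms we need.

**Lemma 2.** *Let $K<\infty$. For all $x,y,z$ and $0<t\le1$,*

$$t^{1+K}D(z,y)\le D(y+t(z-y),y)\le t^{1+1/K}D(z,y), \tag{6}$$

$$D(z,x)\le2^{1+K}K^2\,[D(z,y)+D(y,x)]. \tag{7}$$

**Proof.** Let $w=y+t(z-y)$ and $k(t)=D(w,y)$. Then $tk'(t)=D(w,y)+D(y,w)$ lies between $(1+1/K)k(t)$ and $(1+K)k(t)$. Integration gives (6).

For $m=(x+z)/2$, (6) gives $D(z,x)\le2^{1+K}K\,D(x,m)$. Now (7) follows from the identity
$$D(x,m)+D(z,m)+2D(m,y)=D(x,y)+D(z,y).\qquad\square$$

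Our examples move along a straight line in $E^*$. Given $p\ne x_0$, define

$$v=\nabla f(x_0)-\nabla f(p),\quad x(t)=\nabla f^*(\nabla f(p)+tv),\quad \ell(w)=\langle v,w-p\rangle,\quad h(t)=D(p,x(t)). \tag{8}$$

Thus $x(0)=p$ and $x(1)=x_0$. Up to an affine term, $h(t)=f^*(\nabla f(p)+tv)$, which is differentiable, strictly convex and superlinear. So $h'(t)=\ell(x(t))$ is an increasing homeomorphism of $\mathbb R$. By (2),

$$D(w,x(t))=D(w,p)+h(t)-t\ell(w). \tag{9}$$

Moreover $th'(t)=D(p,x(t))+D(x(t),p)\ge(1+1/K)h(t)$, where $1/\infty=0$. Therefore

$$h(t)\ge t^{1+1/K}h(1)\qquad(t\ge1). \tag{10}$$

## 3. Main Results

The first construction is a resisting-oracle argument in the sense of Nemirovski and Yudin [17]. Each iteration, seen alone, will look like an iteration whose stepsize is only slightly too large. A safe rule can then reduce the stepsize only by a bounded factor, while the iterate grows by a factor almost as large as $\lambda_nc$.

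**Lemma 3.** *Fix a memoryless $\theta$-safe rule, the basic setting, points $p\ne x_0$, and $\lambda_0,c>0$ with $\kappa$ large. Put $\gamma=c/4$. There are an integer $N\ge1$, numbers*
$$s_N<\dots<s_0<0<1=t_0<\dots<t_N,$$
*and a strictly increasing $1$-Lipschitz function $a:\mathbb R\to\mathbb R$, with $a(t)=t$ for $t\ge0$, such that:*

*(i) $\log t_N\ge L^2/(2\log(1/\theta))-O(L\log L)$, $|s_N|\ge2|s_{N-1}|$ and $|s_N|\ge7t_N$.*

*(ii) Suppose that*

$$g(x(t),w)=\gamma a(t)\langle v,w-x(t)\rangle\qquad(w\in E) \tag{11}$$

*for $t\in\{t_0,\dots,t_N,s_0,\dots,s_{N-1}\}$. Then Algorithm 1 produces $x_n=x(t_n)$ and $y_n=x(s_n)$ for $n\le N$, and $\gamma\lambda_N\ge8$.*

**Proof.** Let $\eta=1/L$ and $q=\theta/(1+\eta)$. We define the numbers recursively, starting from $t_0=1$. Given $t_n$ and $\lambda_n$, put $\nu_n=\gamma\lambda_n$ and consider the auxiliary operator
$$A_nx=\gamma t_nv+\frac{1+\eta}{\lambda_n}\big(\nabla f(x)-\nabla f(x(t_n))\big).$$
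Its bifunction satisfies A1–A5 with constant $(1+\eta)/\lambda_n$.

Perform iteration $n$ for this bifunction from the point $x(t_n)$. It gives $y_n=x(s_n)$, where
$$s_n=(1-\nu_n)t_n,\qquad A_ny_n=-\gamma\eta t_nv.$$
Then $z_n=x((1+\eta\nu_n)t_n)$, and the next point is $x(t_{n+1})$ with
$$t_{n+1}=\alpha_n+(1-\alpha_n)(1+\eta\nu_n)t_n\ge\eta\nu_nt_n/2.$$
Let $\lambda_{n+1}$ be the output of the rule on this iteration. Safety gives $\nu_{n+1}\ge q\nu_n$.

Let $N$ be the largest integer with $q^{N+1}\eta\nu_0\ge8$. Then $N=L/\log(1/\theta)+O(\log L)$. For $n\le N$ we have $\nu_n\ge8$ and
$$t_{n+1}\ge4q^{\,n-N-1}t_n.$$
Hence $\log t_N\ge\frac12N^2\log(1/q)$, which is the first estimate in (i). Also $|s_n|\ge7t_n$, and for $n<N$,
$$|s_{n+1}|\ge\tfrac12\nu_{n+1}t_{n+1}\ge\tfrac12(q\nu_n)(4t_n/q)\ge2|s_n|.$$
In particular $|s_{n+1}|-|s_n|\ge t_{n+1}\ge\eta(t_{n+1}-t_n)$.

Define $a(t)=t$ for $t\ge0$ and $a(s_n)=-\eta t_n$ for $n\le N$. Interpolate linearly, and use slope $1$ to the left of $s_N$. All slopes lie in $(0,1]$.

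If (11) holds and $n<N$, then $g$ agrees with the bifunction of $A_n$ whenever the first argument is $x(t_n)$ or $x(s_n)$. The rule is memoryless, so induction shows that the run for $g$ has the points and stepsizes just defined. This proves (ii). □

**Theorem 1.** *Fix a memoryless $\theta$-safe rule and the basic setting. For all $p\ne x_0$ and all $\lambda_0,c>0$ with $\kappa$ large, there is a monotone bifunction satisfying A1–A5 with constant $c$ such that $EP(g)=\{p\}$ and, for some $N$,*

$$\log\frac{D(p,x_N)}{D(p,x_0)}\ge\Big(1+\frac1K\Big)\frac{L^2}{2\log(1/\theta)}-O(L\log L).$$

**Proof.** By Lemma 3 and (10), it suffices to construct such a bifunction satisfying (11) for all $t\in I=\{t_0,\dots,t_N,s_0,\dots,s_N\}$.

*Step 1: affine models.* Let $\tau=(h')^{-1}$, and put
$$\Psi(w)=\int_0^{\ell(w)}a(\tau(s))\,ds,\qquad P_t(w)=\Psi(x(t))+a(t)\langle v,w-x(t)\rangle.$$
The function $\Psi$ is a nonnegative, strictly convex function of $\ell(w)$, and $P_t$ is its tangent at $x(t)$.

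Given $w$, let $t'=\tau(\ell(w))$. Since $a$ is increasing and $1$-Lipschitz,
$$\Psi(w)-P_t(w)\le\int_{h'(t)}^{h'(t')}(\tau(s)-t)\,ds=h(t)-h(t')-(t-t')\ell(w).$$
By (9), the right side equals $D(w,x(t))-D(w,x(t'))$. Thus

$$0\le\Psi-P_t\le D(\cdot,x(t)). \tag{12}$$

*Step 2: an objective that is affine near each $x(t)$.* For $t\in I$, the value $P_t(x(t))$ is positive and exceeds $P_{t'}(x(t))$ for all other $t'\in I$. Choose $\varepsilon>0$ so that the closed balls $B_t$ with center $x(t)$ and radius $\varepsilon$ are disjoint, and
$$P_t\ge\varepsilon,\qquad P_t\ge P_{t'}\quad\text{on }B_t\qquad(t,t'\in I).$$

Uniform convexity on bounded sets and the convexity of $D(\cdot,x(t))$ give $\varepsilon'>0$ such that

$$D(w,x(t))\ge\varepsilon'\|w-x(t)\|\qquad(t\in I,\ w\notin B_t). \tag{13}$$

Choose $\delta>0$ so small that, for each $t\in I$, the quantity $\delta\|w-p\|$ is at most $\varepsilon$ on $B_t$ and at most $\varepsilon'\|w-x(t)\|$ outside $B_t$. Define
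$$\Phi(w)=\max\Big\{\delta\|w-p\|,\ \max_{t\in I}P_t(w)\Big\}.$$
Then $\Phi(p)=0$, $\Phi>0$ elsewhere, and $\Phi=P_t$ on $B_t$. In particular $p\notin B_t$. Since $\Phi\le\Psi+\delta\|\cdot-p\|$, (12) and (13) give
$$0\le\Phi-P_t\le2D(\cdot,x(t)).$$

*Step 3: the bifunction.* Choose continuous functions $\chi_t:E\to[0,1]$ with $\chi_t(x(t))=1$ that vanish outside
$$\{x\in B_t:\|\nabla f(x)-\nabla f(x(t))\|\le\varepsilon'/2\}.$$
If $\chi_t(x)\ne0$ and $w\notin B_t$, then (2) and (13) give $D(w,x)\ge\frac12D(w,x(t))$. Therefore
$$e(x,w)=\sum_{t\in I}\chi_t(x)\big(\Phi(w)-P_t(w)\big)$$
satisfies $0\le e(x,w)\le4D(w,x)$ for all $x,w$. Set
$$g(x,w)=\gamma\,[\Phi(w)-\Phi(x)-e(x,w)].$$

This bifunction is continuous, vanishes on the diagonal and satisfies $g(x,w)+g(w,x)\le0$. It is convex in $w$, because $\Phi-e(x,\cdot)$ is a convex combination of $\Phi$ and an affine function. Next,
$$g(x,z)-g(x,y)-g(y,z)=\gamma\,[e(x,y)+e(y,z)-e(x,z)]\le c\,[D(y,x)+D(z,y)].$$
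So A1–A5 hold. We have $g(p,\cdot)=\gamma\Phi\ge0$, while $g(x,p)<0$ for $x\ne p$. Hence $EP(g)=\{p\}$. Finally, $g(x(t),w)=\gamma[P_t(w)-P_t(x(t))]$ for $t\in I$, which is (11). □

For the upper bound we must control a single step of arbitrary length. Lemma 1(ii) does not do this when $\lambda_nc>1$, so we apply A2 at intermediate points.

**Lemma 4.** *Let $K<\infty$, $p\in Sol$ and $\mu=\max\{1,\lambda_nc\}$. Then*

$$D(y_n,z_n)\le2\mu(2K\mu)^K\,D(y_n,x_n). \tag{14}$$

*Moreover, there is $M\ge1$, depending only on $K$, such that*

$$D(p,y_n)+D(y_n,x_n)\le M\mu^{1+K}D(p,x_n). \tag{15}$$

**Proof.** We omit the index $n$. Let $w=y+t(z-y)\in H_n$, where $0<t\le1$. By (4) and convexity, $F_1(y)-F_1(w)\ge tD(y,z)$ and $F_0(w)-F_0(y)\ge0$. Adding these and using A2 and (6), we get
$$tD(y,z)\le\lambda[g(x,w)-g(x,y)-g(y,w)]\le\mu\big[D(y,x)+Kt^{1+1/K}D(y,z)\big].$$
The choice $t=(2K\mu)^{-K}$ gives (14).

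Now let $w=p+t(y-p)\in C$. Then $g(w,p)\le0$ by A1. Using (4), convexity and A2 for the triple $(x,w,p)$, we obtain
$$tD(p,y)\le F_0(p)-F_0(w)\le\mu[D(w,x)+D(p,w)]+D(p,x).$$
By (7), quasi-symmetry and (6), the right side is at most
$$M_1\mu\big[D(p,x)+t^{1+1/K}D(p,y)\big],$$
where $M_1\ge1$ depends only on $K$. The choice $t=(2M_1\mu)^{-K}$ gives $D(p,y)\le(2M_1\mu)^{1+K}D(p,x)$. The bound for $D(y,x)$ then follows from (7). □

For $k>0$, define
$$\Gamma(k)=(1+k)\max\left\{\frac1{2\log(1/\sigma)},\ \frac1{\log\big((1+1/k)/\sigma\big)}\right\}.$$

**Theorem 2.** *Consider Algorithm 1 with rule (3).*

*(i) If $\kappa\le1$, then $W(\kappa)=1$.*

*(ii) If $K<\infty$, then $W(\kappa)$ is finite for every $\kappa$, and*
$$\Gamma(1/K)L^2-O(L\log L)\le\log W(\kappa)\le\Gamma(K)L^2+O(L\log L).$$

*(iii) If $K=\infty$, then $W(\kappa)=\infty$ for every $\kappa>1$. This holds for any stepsize rule.*

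**Proof.** Part (i) follows from (5) and Lemma 1.

*Upper bound in (ii).* At a bad step $y_n\ne x_n$, since otherwise $G_n=0$. For such a step put
$$l_n=\log(\lambda_nc)\in(0,L],\qquad\Delta_n=\log\frac{\lambda_n}{\lambda_{n+1}},\qquad b_n=\frac{D(y_n,z_n)}{D(y_n,x_n)}.$$
By (7) and (15), $D(p,z_n)\le Q_nD(p,x_n)$, where $Q_n\ge1$ and

$$\log Q_n=(1+K)l_n+\log(1+b_n)+O(1). \tag{16}$$

By Lemma 1, the ratio in Definition 2 is at most the product of the $Q_n$ over the bad steps. Together with (5) and (14), this shows that $W(\kappa)$ is finite.

Let $d=\log((1+1/K)/\sigma)$ and $\Delta_n'=\min\{\Delta_n,d\}$. We claim that

$$\log Q_n\le2\Gamma(K)\,l_n\Delta_n'+O(\log L). \tag{17}$$

Case 1: $b_n\le L$. Since $\Delta_n'\ge\log(1/\sigma)$, (17) follows from (16).

Case 2: $b_n>L$. By Lemma 1(i),
$$\frac{\lambda_{n+1}}{\lambda_n}\le\sigma\,\frac{D(y_n,x_n)+D(z_n,y_n)}{D(z_n,y_n)+D(y_n,z_n)}\le\sigma\Big(\frac1L+\frac K{1+K}\Big).$$
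Hence $\Delta_n'\ge d-2/L$. By (14) and (16),
$$\log Q_n\le2(1+K)l_n+O(1)\le2\Gamma(K)\,l_nd+O(1).$$
Since $l_n\le L$, (17) follows.

The intervals $[l_n-\Delta_n',l_n]$ have disjoint interiors and lie in $[-d,L]$. Every point $t$ of such an interval satisfies $l_n\le t+d$. Therefore
$$\sum_{n\text{ bad}}l_n\Delta_n'\le\int_{-d}^L(t+d)\,dt=\frac{(L+d)^2}2.$$
Summing (17) over the $O(L)$ bad steps gives the upper bound.

*Lower bound in (ii).* Theorem 1 with $\theta=\sigma$ gives the first term of the maximum in $\Gamma(1/K)$. For the second term, use the basic setting with

$$g(x,w)=c\langle\nabla f(x)-\nabla f(p),w-x\rangle. \tag{18}$$

Put $\mu_n=\lambda_nc$. In the notation (8),
$$x_n=x(t_n),\qquad y_n=x((1-\mu_n)t_n),\qquad z_n=x((1-\mu_n+\mu_n^2)t_n),$$
where now $t_0=1$ and

$$t_{n+1}=\alpha_n+(1-\alpha_n)(1-\mu_n+\mu_n^2)t_n\ge\tfrac38\mu_n^2t_n. \tag{19}$$

For this bifunction,
$$\lambda_nG_n=\langle\nabla f(z_n)-\nabla f(y_n),z_n-y_n\rangle\le(1+K)S_n.$$
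Thus $\mu_{n+1}\ge q\mu_n$ with $q=\sigma/(1+K)$. For $N=\lfloor L/\log(1/q)\rfloor$, (19) gives
$$\log t_N\ge\sum_{n<N}\big(2L-2n\log(1/q)-1\big)\ge\frac{L^2}{\log(1/q)}-O(L).$$
Now apply (10).

*Proof of (iii).* Use (18) again. For $\kappa>1$ we have $x_1=x(\rho)$, where
$$\rho=\alpha_0+(1-\alpha_0)(1-\kappa+\kappa^2)>1,$$
whatever the rule is. Suppose that $W=W(\kappa)<\infty$. Any $x(t)$ with $t>0$ can serve as the starting point, so $h(\rho t)\le Wh(t)$. Choose $j$ with $\rho^j\ge2$. By convexity,
$$D(x_0,p)\le h'(1)\le h(2)\le W^jh(1)=W^jD(p,x_0).$$
Since $p$ and $x_0$ are arbitrary, $K\le W^j<\infty$. □

**Corollary 1.** *Let $E$ be a Hilbert space and $f=\frac12\|\cdot\|^2$.*

*(i) For rule (3),*
$$\log W(\kappa)=\max\left\{\frac1{\log(1/\sigma)},\frac2{\log(2/\sigma)}\right\}L^2+O(L\log L).$$

*(ii) The infimum of $\log W(\kappa)$ over all memoryless $\sigma$-safe rules is $L^2/\log(1/\sigma)+O(L\log L)$. Up to this error, it is attained by*

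$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\sigma S_n}{G_n},\ \frac{2\lambda_n\|x_n-y_n\|}{\|z_n-y_n\|}\right\}. \tag{20}$$

*Consequently, rule (3) has the optimal leading constant if and only if $\sigma\ge1/2$.*

**Proof.** Here $K=1$, so (i) is Theorem 2(ii), and the lower bound in (ii) is Theorem 1.

By (14), $\|z_n-y_n\|\le2\max\{1,\lambda_nc\}\|x_n-y_n\|$. So the last entry in (20) is at least $\min\{\lambda_n,1/c\}$, and the rule is $\sigma$-safe.

Bad steps still satisfy $\Delta_n\ge\log(1/\sigma)$, and now also $b_n\le4e^{2\Delta_n}$. Hence (16) gives $\log Q_n\le2l_n+2\Delta_n+O(1)$. Over the bad steps,
$$\sum2l_n\le\frac{L^2}{\log(1/\sigma)}+O(L),\qquad\sum\Delta_n\le L+\log(1/\sigma).$$
This proves (ii). The last assertion holds because $\log(2/\sigma)\ge2\log(1/\sigma)$ exactly when $\sigma\ge1/2$. □

**Remark 1.** The overshoot disappears if bad steps are discarded. Compute $\lambda_{n+1}$ by (3), but use $x_n$ in place of $z_n$ in the formula for $u_n$ whenever $\lambda_nG_n>S_n$. Lemma 1 then gives
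$$D(p,x_n)\le\max\{D(p,x_0),D(p,u)\}$$
for every $n$, every $\kappa$ and every $f$ as in Section 2. By (5), at most $\lceil L^+/\log(1/\sigma)\rceil$ steps are changed, and after the last of them the iteration is Algorithm 1. This is the classical backtracking idea [18,19], written without an inner loop.

## 4. Application: Variational Inequality

A large overshoot could be harmless if it were undone quickly. We show that it can be transferred to a direction in which it decays slowly.

Let $E=\mathbb R^2$ and $f=\frac12\|\cdot\|^2$. If $\Phi$ is convex with $c$-Lipschitz gradient, then $g(x,w)=\langle\nabla\Phi(x),w-x\rangle$ satisfies A1–A5 with constant $c$.

**Theorem 3.** *Fix a memoryless $\theta$-safe rule, the basic setting with $x_0=(1,0)$, and $\lambda_0,c>0$ with $\kappa$ large. There is a number $R$ with*
$$\log R\ge\frac{L^2}{2\log(1/\theta)}-O(L\log L)$$
*such that each of the following holds for some convex $\Phi:\mathbb R^2\to\mathbb R$ with $c$-Lipschitz gradient and unique minimizer $0$:*

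*(i) $\|x_n\|>\|x_0\|$ for all $1\le n\le R/2-1$;*

*(ii) $\|x_n\|>\|x_0\|$ and $\|\nabla\Phi(x_n)\|>\|\nabla\Phi(x_0)\|$ for all $1\le n\le\frac12\sqrt{R/\kappa}-1$.*

*For the same functions, a run with initial stepsize $\lambda\le\theta/c$ satisfies $\|x_n\|\le6/(\lambda c(n+1))$ for all $n$.*

**Proof.** Apply Lemma 3 with $p=0$, so that $x(t)=(t,0)$. Put $R=t_N$ and $b=|s_{N-1}|$. For $\delta>0$, let $j_\delta$ be the Huber function, given by $j_\delta(0)=0$ and $j_\delta'(r)=\max\{-\delta,\min\{r,\delta\}\}$. Define
$$\Phi(s,r)=\gamma\left[\int_0^sa(t)\,dt+\frac14\big((-s-r-b)^+\big)^2+j_\delta(r)\right].$$
Each term in the brackets is nonnegative and convex, with $1$-Lipschitz gradient. So $\nabla\Phi$ is $c$-Lipschitz, and $\Phi$ vanishes only at $0$.

The last two terms have zero gradient at $(t,0)$ for $t\ge-b$. Hence (11) holds at the required points, and $x_n=(t_n,0)$ for $n\le N$. The inequalities in (i) and (ii) therefore hold for $1\le n\le N$.

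At $y_N=(s_N,0)$ we have
$$\partial_r\Phi(y_N)=-\gamma(|s_N|-b)/2\le-\gamma|s_N|/4.$$
So the second coordinate of $z_N$ is at least $\gamma\lambda_N|s_N|/4\ge R$.

Let $r_n$ be the second coordinate of $x_n$. Since $\partial_r\Phi\le\gamma\delta$ everywhere, $r_{n+1}\ge(1-\alpha_n)r_n-\kappa\delta$. Also $\prod_{k<n}(1-\alpha_k)\ge1/(n+1)$. It follows that

$$r_n\ge\frac R{n+1}-n\kappa\delta\qquad(n>N). \tag{21}$$

For (i), take $\delta=1/(\kappa R)$. Then (21) gives $r_n\ge3/2$ for $N<n\le R/2-1$.

For (ii), take $\delta=2$. For $n>N$ in the stated range, (21) gives $r_n\ge\sqrt{R\kappa}\ge2$. At a point $(s,r)$ with $r\ge2$,
$$\nabla\Phi(s,r)=\gamma\,(a(s)-k,\ 2-k),\qquad k=\tfrac12(-s-r-b)^+.$$
If $k>0$, then $s<0$ and $a(s)<0$. So in all cases
$$\|\nabla\Phi(s,r)\|^2\ge\gamma^2\big(k^2+(2-k)^2\big)\ge2\gamma^2>\|\nabla\Phi(x_0)\|^2.$$

Finally, a safe rule never changes an initial stepsize $\lambda\le\theta/c$. Put $\nu=\gamma\lambda\le1/4$ and $\rho=1-\nu+\nu^2$. All points of the run stay in $(0,1]\times\{0\}$, and
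$$(n+2)\|x_{n+1}\|\le1+\rho(n+1)\|x_n\|.$$
Hence $(n+1)\|x_n\|\le1/(1-\rho)\le6/(\lambda c)$. □

On these problems, an initial stepsize that is too small by a factor $\kappa$ increases the error bound by a factor of order $\kappa$. The one that is too large by a factor $\kappa$ causes a delay exceeding every power of $\kappa$.

**Remark 2.** The proof of Theorem 3 uses safety only for Lipschitz operators, with $c$ a Lipschitz constant. It therefore applies to the rule
$$\lambda_{n+1}=\min\{\lambda_n,\ \theta\|x_n-y_n\|/\|Ax_n-Ay_n\|\}$$
of [7]. Without constraints, the extragradient step, the subgradient extragradient step and Tseng's step [20] coincide. So the theorem covers all three, including the unanchored case $\alpha_n=0$.

## 5. Examples

**Example 1.** Let $E=\mathbb R$, $f(x)=x^2/2$ and $g(x,w)=x(w-x)$, so that $c=1$. Use the basic setting with $x_0=1$, and rule (3) with $\sigma=1/2$ and $\lambda_0=1024$. The proof of Theorem 2 gives $\lambda_n\ge1024/4^n$. By (19),
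$$x_5\ge\frac16\prod_{k=1}^54^k(4^k-1)>10^{17}.$$

**Example 2.** Let $E=L^r$ with $1<r<\infty$, and let $f=\|\cdot\|_r^r/r$. Then $D$ is the integral of the corresponding scalar distance $d$. The quotient $d(s,t)/d(t,s)$ is homogeneous of degree zero and continuous off the diagonal, and it tends to $1$ at nonzero diagonal points. Hence $K<\infty$, and rule (3) has $W(\kappa)=\exp(\Theta(\log^2\kappa))$.

**Example 3.** Without quasi-symmetry the delay can be much longer than in Theorem 3. Work on $E\times\mathbb R$ with the Bregman function $f(w)+r^2/2$. Use the basic setting with starting point $(x_0,0)$, any nonincreasing stepsizes, and $\kappa>1$.

With the notation (8), choose $0<t<1-\kappa+\kappa^2$, and put
$$m=1-\kappa+\kappa^2-t,\qquad B=\sqrt{m\,h'(t)},\qquad\varphi(w,r)=\frac{(m\ell(w)-Br)^+}{\lambda_0}+\delta|r|,$$
where $0<\delta<B/\lambda_0$. The bifunction
$$g\big((w,r),(w',r')\big)=c\langle\nabla f(w)-\nabla f(p),w'-w\rangle+\varphi(w',r')-\varphi(w,r)$$
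is monotone and satisfies A1–A5 with constant $c$. Its solutions are the minimizers of $cD(w,p)+\varphi(w,r)$, so $(p,0)$ is the only one.

The optimality conditions give $y_0=(x(1-\kappa),0)$, where $\varphi$ vanishes, and $z_0=(x(t),B-\lambda_0\delta)$. Every subgradient of $\varphi$ has second component at most $\delta$. As in (21), the second coordinate of the $n$th iterate satisfies $r_n\ge B/(n+1)-n\lambda_0\delta$ for $n\ge1$. Given a horizon $J$, we can therefore choose $\delta$ so that
$$r_n\ge\frac B{2(n+1)}\qquad(1\le n\le J).$$
This has two consequences.

(a) Suppose that $K=\infty$, and take $t=1$. Then $B^2\ge\kappa(\kappa-1)D(x_0,p)$, so $B^2/D(p,x_0)$ can be made arbitrarily large by the choice of $p$ and $x_0$. For each fixed $\kappa>1$, the number of iterations needed to return to the initial Bregman distance is thus unbounded over problems on $E\times\mathbb R$.

(b) Let $E=\mathbb R$ and $f^*(\xi)=\cosh\xi-1$, so that $f$ is the hyperbolic entropy of [21] up to a constant. Take $p=0$, $x_0=\sinh1$ and $t=\kappa^2-\kappa$. Then $B=\sqrt{\sinh(\kappa^2-\kappa)}$. With $J\ge B$, every iterate with $1\le n\le B/3-1$ is farther from the solution, in the Euclidean norm, than the starting point. The initial distance is less than $2$, and the delay is exponential in $\kappa^2$.

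## 6. Conclusions

For the Halpern-subgradient extragradient method, every memoryless safe stepsize rule has worst-case overshoot $\exp(\Omega(\log^2\kappa))$. The rule of [9] attains this order exactly when the Bregman distance is quasi-symmetric. Otherwise its overshoot is unbounded as soon as $\kappa>1$. In Hilbert spaces the leading constant is determined, both for that rule and for the best rule of the class. Discarding the few bad steps removes the overshoot for every Bregman function considered here.

For $1<K<\infty$ the two constants in Theorem 2(ii) differ, and we have not determined the exact constant in $L^r$ for $r\ne2$.
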